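\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\RA}{\mathsf{A}}
\newcommand{\RB}{\mathsf{B}}
\newcommand{\RD}{\mathsf{D}}
\newcommand{\RE}{\mathsf{E}}
\newcommand{\RF}{\mathsf{F}}
\newcommand{\RG}{\mathsf{G}}
\newcommand{\RK}{\mathsf{K}}
\newcommand{\RL}{\mathsf{L}}
\newcommand{\RX}{\mathsf{X}}
\newcommand{\RY}{\mathsf{Y}}
\newcommand{\RZ}{\mathsf{Z}}
\newcommand{\Zw}{\mathsf{Z}_{\mathrm{w}}}
\newcommand{\MW}{\boldsymbol{W}}
\newcommand{\MB}{\boldsymbol{B}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\FQ}{\mathbb{F}_Q}
\newcommand{\wskc}{C_{\mathrm{W}}}
\newcommand{\rl}{R_{\mathrm{L}}}
\DeclareMathOperator{\mcf}{mcf}

\title{Secret Key Agreement and Secure Omniscience by Syndromes: A Short Proof for Tree-PIN Sources with Linear Wiretapper}
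\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formulas for the wiretap secret key capacity are known only for special sources. Vippathalla, Chan, Kashyap and Zhou found one, together with the minimum leakage rate for omniscience, for trees whose edges carry independent uniform vectors over a finite field and a wiretapper who sees a linear function of those vectors. We give a short, self-contained proof of their full theorem. One subspace of the wiretapper's nullspace is chosen greedily, and every user announces the syndrome of its observation. A single cut inequality gives both converses. The proof needs no reduction to irreducible sources, no determinants and no privacy amplification. We also give an explicit optimal protocol for every source in this class.
\end{abstract}

\section{Introduction}\label{sec:intro}
Csisz\'ar and Narayan \cite{csiszar04} showed that, against a wiretapper without side information, a group of users can reach the secret key capacity by first learning one another's observations, that is, by attaining omniscience. With side information, the general theory offers bounds \cite{csiszar04,gohari10}, and exact answers are confined to particular models. One such model is the pairwise independent network (PIN) on a tree whose edges are observed by the wiretapper through independent channels \cite{alireza19}.

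Chan et al.\ \cite{chan20} asked how little must be leaked to the wiretapper in attaining omniscience, and related this rate $\rl$ to the wiretap secret key capacity $\wskc$. Vippathalla, Chan, Kashyap and Zhou \cite{treepin} then determined both quantities for a tree-PIN source with a linear wiretapper, and showed that one linear non-interactive scheme achieves them. They return to this model in \cite[Sec.~V]{journal}.

The proof in \cite{treepin} first transforms the source, edge by edge, into an \emph{irreducible} one, and verifies by simulation that $\wskc$ and $\rl$ are unchanged. It then lays out a block communication matrix along a rooted tree and computes its nullspace. The coefficients come from the Schwartz--Zippel lemma, after further lemmas show that a product of determinants is a nonzero polynomial. The converse invokes the key capacity of Markov trees \cite{csiszar04} and a bound from \cite{chan20} that rests on privacy amplification. We know of no earlier proof by a different route.

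In this paper we dispense with all of these steps. We keep the goal identified in \cite{treepin}, called there \emph{perfect omniscience} and \emph{perfect alignment}. Over an extension field, the communication should have a nullspace $S$ that is invisible to the wiretapper and whose vectors can be told apart on any one edge. Three changes shorten the argument.
\begin{enumerate}
\item We choose $S$ before the communication, and ask only that it project injectively to each edge. In \cite{treepin} a prescribed square block on each edge must be invertible, which is where irreducibility is needed. The weaker requirement can be met for every source in the class, one vector at a time, by a union bound.
\item The communication needs no design. Each user sends its observation modulo the projection of $S$, and connectivity forces the nullspace to be $S$.
\item The key and the recovered source are both random variables on which the users agree. One inequality for all such variables bounds $\wskc$ and $\rl$ together.
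\end{enumerate}
Beyond elementary linear algebra and the basic rules for entropy, we use only Fano's inequality.

The individual tools are classical. The greedy step is the usual way to find a common complement of several subspaces (see, e.g., \cite{rao91}) and resembles Varshamov's construction of codes \cite{varshamov57}. Publishing syndromes and taking the position within a coset as the key is familiar from \cite{ye12,sirin10}. The cut inequality adapts the two-user converse of \cite{maurer93,ahlswede93}, and cuts at a single tree edge are also used in \cite{csiszar04,alireza19}. Our contribution is to show that these tools suffice for the whole theorem.

Section~\ref{sec:problem} recalls the model. Section~\ref{sec:results} states the theorem and three lemmas, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:explicit}, which the proof does not need, supplies the explicit protocol asked for in \cite{treepin}. Section~\ref{sec:conc} concludes.

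\section{Problem formulation}\label{sec:problem}
Let $V$ be a finite set of at least two users. From $n$ i.i.d.\ copies of a finite source $(\RZ_V,\Zw)$, user $i$ sees $\RZ_i^n$ and the wiretapper sees $\Zw^n$. Each user may also hold private randomness, independent of the source and across users. The users take turns broadcasting messages, each a function of the sender's observation, its randomness and the earlier messages. The transcript $\RF$ is public. It is \emph{linear and non-interactive} if every message is a linear function of the sender's observation alone. Finally, user $i$ computes an output $\RE_i$ from everything it knows. A scheme consists of one such protocol for each $n$. We suppress $n$ in $\RF$ and $\RE_i$, and take logarithms to base $2$.

\subsection{Secure Omniscience}
An omniscience scheme is one in which, with probability tending to $1$, all outputs equal $\RZ_V^n$. The minimum leakage rate is
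\[
\rl:=\inf\ \limsup_{n\to\infty}\frac1n I(\RF\wedge\RZ_V^n\mid\Zw^n),
\]
with the infimum taken over these schemes.

\subsection{Secret Key Agreement}
In a key agreement scheme, with probability tending to $1$, all outputs equal a key $\RK$ with finite range $\mathcal K$, and\footnote{This is the secrecy condition as given in \cite[(6b)]{journal}. In \cite[(3b)]{treepin} the conditional entropy is misprinted as a mutual information.}
\begin{equation}\label{eq:secrecy}
\log|\mathcal K|-H(\RK\mid\RF,\Zw^n)\to0.
\end{equation}
The capacity $\wskc$ is the supremum of $\liminf_n\frac1n\log|\mathcal K|$ over these schemes.

\subsection{Tree-PIN source with linear wiretapper}
Fix a tree with vertex set $V$ and edge set $E$, and integers $n_e\ge0$ for $e\in E$. Put $N:=\sum_e n_e$. We split a row vector $x$ of length $N$ into blocks $x_e$ of length $n_e$. For a user $i$, we write $x_i$ for the tuple of blocks on the edges incident with $i$. For a subspace $S$, we write $S_e$ and $S_i$ for its images under $x\mapsto x_e$ and $x\mapsto x_i$.

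With $\RX$ uniform on $\Fq^N$, the source is
\[
\RY_e:=\RX_e,\qquad \RZ_i:=\RX_i,\qquad \Zw:=\RX\MW,
\]
where $\MW$ is an $N\times n_w$ matrix over $\Fq$ of rank $n_w$. We identify $\RZ_V$ with $\RX$, and note that
\begin{equation}\label{eq:total}
H(\RX\mid\Zw)=(N-n_w)\log q.
\end{equation}
Define
\[
U:=\{x\in\Fq^N:x\MW=0\},\qquad s:=\min_{e\in E}\dim U_e .
\]

At block length $n$, put $Q:=q^n$. Using a basis of $\FQ$ over $\Fq$, regard the $n$ copies of each coordinate as one element of $\FQ$. Then $\RX^n$ is uniform on $\FQ^N$, and $\Zw^n=\RX^n\MW$ because $\MW$ has entries in $\Fq$. In particular, the Cartesian power $U^n$ is the left nullspace of $\MW$ over $\FQ$. Its image on edge $e$ is $(U_e)^n$, which has at least $Q^s$ elements. Every $\FQ$-linear map is also $\Fq$-linear in the original symbols.

\subsection{Motivating example}
The example in \cite[Sec.~II-D]{treepin} is a path of four users whose edges $a,b,c$ carry one bit each, with $\Zw=\RX_a+\RX_b+\RX_c$. Take $n=2$, write $\mathbb F_4=\{0,1,\omega,\omega^2\}$, and let $S$ be spanned by $(1,\omega,\omega^2)$. The entries of this vector are nonzero and sum to zero. The syndromes of the two inner users with respect to their projections of $S$ are
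\[
\RX_a^n+\omega^2\RX_b^n\qquad\text{and}\qquad\omega\RX_b^n+\RX_c^n .
\]
These reveal exactly the coset $\RX^n+S$. Any one edge identifies $\RX^n$ among the four points of that coset, while $\Zw^n$ is the same at all four. The general scheme works in the same way.

\section{Main results}\label{sec:results}
A \emph{common function} of two random variables is a random variable that is a function of each of them. One of largest entropy is denoted by $\mcf(\cdot,\cdot)$.

\begin{theorem}[{\cite[Theorem 1]{treepin}}]\label{thm:main}
Every tree-PIN source with linear wiretapper satisfies
\begin{align*}
\wskc&=\min_{e\in E}H(\RY_e\mid\mcf(\RY_e,\Zw)),\\
\rl&=(N-n_w)\log q-\wskc,
\end{align*}
and a single linear non-interactive scheme achieves both.
\end{theorem}

Our scheme attains both rates exactly, with no error and with perfect secrecy, at every block length with $q^n>|E|$. The corresponding condition in \cite{treepin} is $q^n>s|E|$.

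The first lemma identifies the minimum in the theorem as $s\log q$. It also follows from \cite[Theorem 4.2]{chan18}, but we prove it directly.

\begin{lemma}\label{lem:mcf}
For each edge $e$,
\[
H(\RY_e\mid\mcf(\RY_e,\Zw))=H(\RY_e\mid\Zw)=\log|U_e|.
\]
\end{lemma}

The second gives both converses.

\begin{lemma}\label{lem:cut}
Let $\RL$ take values in a finite set $\mathcal L$. If all outputs of a protocol equal $\RL$ with probability at least $1-\epsilon$, then for each edge $e$,
\[
H(\RL\mid\RF,\Zw^n)\le nH(\RY_e\mid\Zw)+2+2\epsilon\log|\mathcal L|.
\]
\end{lemma}

The third provides the subspace on which the scheme is built.

\begin{lemma}\label{lem:subspace}
If $Q>|E|$, there is an $\FQ$-subspace $S\subseteq U^n$ of dimension $s$ such that
\begin{equation}\label{eq:inj}
v_e\ne0\quad\text{for all } v\in S\setminus\{0\}\text{ and all }e\in E.
\end{equation}
\end{lemma}

Equivalently, two vectors of $S$ that agree on one edge are equal.

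\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lem:mcf}}
Given $\Zw$, the vector $\RX$ is uniform on a coset of $U$, so $\RY_e$ is uniform on a coset of $U_e$. This proves the second equality, and shows that the coset $\RY_e+U_e$ is a common function of $\RY_e$ and $\Zw$. Every common function $\RG$ satisfies
\[
H(\RY_e)-H(\RG)=H(\RY_e\mid\RG)\ge H(\RY_e\mid\Zw)=\log|U_e|.
\]
Since $\RY_e$ is uniform, equality holds for $\RG=\RY_e+U_e$. Hence it holds for any $\RG$ of largest entropy. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cut}}
We may assume that the outputs lie in $\mathcal L$. Deleting $e$ splits the tree into two components. Let $\RA$ consist of the edge variables and the private randomness within one component, and $\RB$ of those within the other. Then $\RA$, $\RB$ and $\RY_e^n$ are independent.

Fix the value of $\RY_e^n$. A transcript $f$ occurs exactly when each of its messages is the one its sender would produce after the preceding messages of $f$. This is a condition on $\RA$ alone together with a condition on $\RB$ alone. So $\RA$ and $\RB$ remain independent given $\RD:=(\RF,\RY_e^n)$, and so do the outputs $\RE_i,\RE_j$ of the two endpoints of $e$. Thus
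\[
H(\RE_i\mid\RD)=H(\RE_i\mid\RD,\RE_j)\le H(\RE_i\mid\RE_j).
\]
The chain rule applied to $(\RY_e^n,\RE_i,\RL)$ now gives
\begin{align*}
&H(\RL\mid\RF,\Zw^n)\\
&\quad\le H(\RY_e^n\mid\Zw^n)+H(\RE_i\mid\RD)+H(\RL\mid\RE_i)\\
&\quad\le nH(\RY_e\mid\Zw)+H(\RE_i\mid\RE_j)+H(\RL\mid\RE_i).
\end{align*}
By Fano's inequality, each of the last two terms is at most $1+\epsilon\log|\mathcal L|$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:subspace}}
Start with $S=\{0\}$. Suppose that $S\subseteq U^n$ satisfies \eqref{eq:inj} and $\dim S<s$. If $u$ is uniform on $U^n$, then $u_e$ is uniform on $(U_e)^n$, so
\[
\Pr(u_e\in S_e)\le\frac{|S|}{Q^s}\le\frac1Q<\frac1{|E|}.
\]
Hence some $u\in U^n$ has $u_e\notin S_e$ for every $e$. Then $u\notin S$, and $v_e+\lambda u_e\ne0$ for all $v\in S$, $\lambda\ne0$ and $e\in E$. Adjoining $u$ therefore raises the dimension by one and preserves \eqref{eq:inj}. Repeat until the dimension is $s$. \hfill$\blacksquare$

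\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:mcf}, the claimed values are $\wskc=s\log q$ and $\rl=(N-n_w-s)\log q$.

\emph{Converse part.} Apply Lemma~\ref{lem:cut} at an edge with $H(\RY_e\mid\Zw)=s\log q$, to a scheme with error probability $\epsilon_n\to0$. For key agreement take $\RL=\RK$. By \eqref{eq:secrecy},
\[
(1-2\epsilon_n)\log|\mathcal K|\le ns\log q+2+o(1),
\]
so $\wskc\le s\log q$. For omniscience take $\RL=\RX^n$, for which $\log|\mathcal L|=nN\log q$. By \eqref{eq:total},
\begin{align}
I(\RF\wedge\RX^n\mid\Zw^n)&=n(N-n_w)\log q-H(\RX^n\mid\RF,\Zw^n)\label{eq:leak}\\
&\ge n(N-n_w-s)\log q-o(n),\notag
\end{align}
so $\rl\ge(N-n_w-s)\log q$.

\emph{Achievability part.} For any $n$ with $q^n>|E|$, take $S$ from Lemma~\ref{lem:subspace}. The protocol is:
\begin{center}
\emph{each user $i$ announces the coset $\RZ_i^n+S_i$.}
\end{center}
Concretely, user $i$ sends a syndrome, the image of $\RZ_i^n$ under a linear map with kernel $S_i$. This is linear and non-interactive.

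The linear map $\RX^n\mapsto\RF$ has kernel $\{x:x_i\in S_i\text{ for all }i\}$, which contains $S$. Conversely, let $x$ be in the kernel, and for each $i$ choose $v^{(i)}\in S$ that agrees with $x$ on all edges at $i$. If $e$ joins $i$ and $j$, then $v^{(i)}_e=x_e=v^{(j)}_e$, so $v^{(i)}=v^{(j)}$ by \eqref{eq:inj}. The tree is connected, so all the $v^{(i)}$ are one vector, and it agrees with $x$ on every edge. Hence the kernel is exactly $S$.

Knowing $\RF$ is thus the same as knowing the coset $\RX^n+S$, and given $\RF$ the vector $\RX^n$ is uniform on this coset. Three conclusions follow.
\begin{enumerate}
\item \emph{Omniscience.} By \eqref{eq:inj}, distinct points of the coset differ on every edge. Each user sees at least one edge, and so recovers $\RX^n$.
\item \emph{Leakage.} Since $S\subseteq U^n$, the coset determines $\Zw^n$. Hence $H(\RX^n\mid\RF,\Zw^n)=\log|S|=ns\log q$. By \eqref{eq:leak}, the leakage rate is $(N-n_w-s)\log q$.
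\item \emph{Key.} Fix a linear projection $P$ of $\FQ^N$ onto $S$. Every user can compute $\RK:=P(\RX^n)$. As $P$ maps each coset of $S$ bijectively onto $S$, the key is uniform on $S$ and independent of $\RF$. It is then independent of $(\RF,\Zw^n)$, because $\RF$ determines $\Zw^n$. Its rate is $s\log q$.
\end{enumerate}
Both rates meet the converse bounds. \hfill$\blacksquare$

\begin{remark}
The extension field serves only to make the rates exact at finite length. Over $\Fq$, the greedy step in $U^n$ succeeds as long as $|S|<q^{ns}/|E|$. The resulting protocol is within $\log|E|$ bits per block of both targets, which is already enough for Theorem~\ref{thm:main}.
\end{remark}

\section{Explicit protocol for arbitrary $n_e$}\label{sec:explicit}
An explicit protocol is given in \cite[Sec.~V]{treepin} when every $n_e$ equals $1$, and the general case is posed there as a problem. The protocol above uses nothing about $S$ beyond the conclusion of Lemma~\ref{lem:subspace}, so it suffices to write such a subspace down. We do this with Gabidulin's linearized polynomials \cite{gabidulin85}, whose use against linear wiretappers is known from secure network coding \cite{silva11}.

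If $s=0$, take $S=\{0\}$. Otherwise let $n:=N-n_w=\dim U$. Let the rows of the $n\times N$ matrix $\MB$ be a basis of $U$, and let $\beta_1,\dots,\beta_n$ be a basis of $\FQ$ over $\Fq$. Put
\[
g:=(\beta_1,\dots,\beta_n)\MB\in\FQ^N,
\]
and write $g^{[j]}$ for the entrywise $q^j$-th power of $g$.

\begin{proposition}
For $s\ge1$ and $n=N-n_w$, the vectors $g^{[0]},\dots,g^{[s-1]}$ form a basis of an $\FQ$-subspace $S\subseteq U^n$ that satisfies \eqref{eq:inj}.
\end{proposition}
\begin{IEEEproof}
The map $t\mapsto t^{q^j}$ is $\Fq$-linear, so $g^{[j]}\MW=(g\MW)^{[j]}=0$. Suppose that $\sum_{j<s}a_jg^{[j]}$ vanishes on an edge $e$. Then the polynomial $p(t):=\sum_{j<s}a_jt^{q^j}$ vanishes at the entries of $g_e$, and by linearity on their $\Fq$-span. As the $\beta_k$ are independent, the dimension of this span is the rank of the columns of $\MB$ belonging to $e$, namely $\dim U_e\ge s$. So $p$ has at least $q^s$ roots and degree at most $q^{s-1}$, and all $a_j$ are zero. This proves both linear independence and \eqref{eq:inj}.
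\end{IEEEproof}

When every $n_e$ equals $1$ and $\MB$ is in systematic form, $g$ is the vector constructed in \cite[Sec.~V]{treepin}.

\section{Conclusion and Future direction}\label{sec:conc}
The theorem of \cite{treepin} follows from one cut inequality and one greedily chosen subspace. The tree enters in two places: the scheme needs the graph to be connected, and the converse needs a minimizing edge to disconnect it. On a connected graph with cycles, the same scheme still gives omniscience and a key of rate $s\log q$, but it need not be optimal. Our argument therefore does not settle the duality conjectured in \cite{chan20,treepin} for all finite linear sources. A natural next step is to look for a subspace $S$ that makes use of all the edges of a cut at once.

\end{document}
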